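# Shaping Capacity of Periodic Geometrically Uniform Codes under Mismatched Decoding at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shaping encoder transmits low-energy words of a large codebook, while a mismatched decoder searches the whole codebook. If the large codebook is geometrically uniform (GU), the selection does not affect the codeword error probability. On the Gaussian channel with signal-to-noise ratio $S$, lattices attain the rate $\frac12\log S$ in this way. We prove that, once $S$ exceeds an absolute constant, no sequence of periodic GU codes with vanishing codeword error probability does better. The symmetry group and the selection rule are arbitrary. In this range the capacity of the class is therefore exactly $\frac12\log S$, and every optimal sequence contains lattice cosets which are themselves optimal. We do not compute the general threshold, but $S\ge32$ suffices for codes built from the symmetries of square QAM. At $S=1$, in contrast, a noncommutative GU code outperforms every lattice. The proof uses two published consequences of the classification of finite simple groups.

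## I. Introduction

Power-efficient modems often treat coding and shaping separately. A large code provides the protection against noise, and a selection device, such as Forney's trellis shaper [2], picks words of small energy from it. The receiver can then reuse the decoder of the large code.

Achtenberg and Raphaeli [1] pointed out that this receiver is mismatched. The selected words are atypical, so the average performance of the large code need not apply to them. They derived achievable rates for random large codes. For a Gaussian large code of high power their rate tends to $\frac12\log S$, which is also the rate of lattice decoding. They further observed that the difficulty disappears for a geometrically uniform large code [3], that is, one whose symmetries act transitively on its words.

These are achievability results. They leave open whether a well-chosen GU code could avoid the loss relative to the Shannon capacity $\frac12\log(1+S)$.

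For lattices, Loeliger [4] proved that $\frac12\log S$ is achievable and conjectured that it cannot be exceeded. The known ways of recovering the loss change the receiver. One may restrict the search to the shaping region [5], scale the received vector [6], or modify the decoding metric [7]. We keep the receiver and allow any periodic GU code. This class is much larger than the class of lattices.

**Example 1.** Let a binary linear code of length $N$ act on $\mathbb R^N$ by sign changes. Apply it to $\sqrt S\,(1,\dots,1)$, and repeat the resulting set with period $N$ along every axis. The result is a periodic GU code. Its density is negligible, yet a single cluster can achieve the BPSK capacity.

Thus a GU code can concentrate its words in the shaping region, and a density argument gives no converse. It may also consist of as many as $e^{\Theta(N\log N)}$ lattice cosets, as happens with permutation modulation [8]. A converse for lattices therefore does not carry over by counting cosets. Without uniformity there is no loss at all, since any capacity-achieving code can be repeated periodically.

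We show that at high SNR the best rate of a periodic GU code is nevertheless exactly $\frac12\log S$. The proof has four parts.

1. At negligible cost in rate, the symmetry group splits into one factor acting on blocks of bounded size and several factors which permute many short blocks.
2. A logarithmic Sobolev inequality bounds the contribution of the translations. This short step alone settles lattices for $S\ge4$.
3. In the first factor, directions that are rotated at a positive rate carry almost no useful translations. At high SNR this costs more than the rotations can gain.
4. In a permutation factor, reliability forces each short block to have a positive error exponent. The rate given up for that exponent is at least the rate carried by the permutations.

Several tools are borrowed. The analysis of finite linear groups through systems of imprimitivity follows Collins [9] and Green [10]. Shrinking supports by commutators is classical for permutation groups and for non-Abelian group codes [11]. Error events which exchange two codewords also appear in the bee-identification problem [12].

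Our result concerns periodic codes. It includes finite GU codes whose group preserves a lattice, since these can be repeated as in Example 1. It does not cover other finite GU codes, such as general $M$-PSK codes, and it does not determine the capacity at low SNR.

Section II collects background, and Section III states the results. Sections IV–VI treat lattices, block groups and permutation factors, and complete the converse. Section VII discusses special cases. The decomposition of the symmetry group is proved in the Appendix.

## II. Preliminaries

Logarithms are natural. The channel is $Y=X+Z$, where $Z$ is standard Gaussian in $\mathbb R^N$ with density $\varphi$. We write $Q$ for the Gaussian tail function and $d(\mathcal C)$ for minimum distance, and put
$$\phi=\phi(S)=\tfrac12\log(S/e).$$

**Definition 2.** A *space group* is a group $\Gamma$ of Euclidean isometries whose translations form a lattice $L$ of full rank. Its linear parts form the finite *point group* $P\cong\Gamma/L$. The *moved space* of $P$ is the orthogonal complement of its fixed vectors. A *periodic GU code* is an orbit $\mathcal C=\Gamma x$ of a space group.

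All words of such a code have the same error probability $P_e(\mathcal C)=1-P_c(\mathcal C)$ under nearest-point decoding. Since $P_e\ge Q(d/2)$, a small error probability forces a large minimum distance. For space groups $H\le\Gamma$,
$$P_c(\Gamma x)\le P_c(Hx)\le[\Gamma:H]\,P_c(\Gamma x).\tag{1}$$
The first inequality is clear. For the second, $P_c(\mathcal C)$ times the density of $\mathcal C$ equals the spatial average of $\max_{u\in\mathcal C}\varphi(z-u)$. This average increases with $\mathcal C$, while the two densities differ by a factor of at most $[\Gamma:H]$.

For a nonempty discrete set, define
$$W(\mathcal C)=\sup_y\ \log\sum_{u\in\mathcal C}e^{-|u-y|^2/2S}.$$
This quantity is nonnegative, monotone, invariant under isometries and additive over products. For a union of $m$ sets it exceeds the largest individual value by at most $\log m$. In particular,
$$W(\Gamma x)\le W(Hx)+\log[\Gamma:H].\tag{2}$$

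For a lattice, Poisson summation shows that the supremum is attained at $y=0$. Let $\tau$ be the random point of $L$ with probabilities proportional to $e^{-|\tau|^2/2S}$. Completing the square gives the standard estimate [13]
$$\mathbb E\,e^{\langle v,\tau\rangle}\le e^{S|v|^2/2}.\tag{3}$$

We use the following published results.

**(A) Logarithmic Sobolev inequality** [14]. Under the Gaussian law with covariance $tI$, a smooth positive $f$ with $\mathbb Ef=1$ satisfies $\mathbb E f\log f\le\frac t2\,\mathbb E f|\nabla\log f|^2$.

**(B) Junta theorem** [15]. Let $\mu_p$ be the law of a random subset of $\{1,\dots,m\}$ which contains each element independently with probability $p\in[p_0,\frac12]$. A family of total influence at most $I$ differs, on a set of measure at most $\xi$, from a family determined by at most $C(p_0,I,\xi)$ coordinates. For a family $\mathcal F$ closed under taking subsets, Russo's formula identifies the total influence with $-d\mu_p(\mathcal F)/dp$.

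**(C) Jordan–Schur and Minkowski bounds** [16], [17]. A finite subgroup of $U(n)$ has an Abelian normal subgroup of index at most $J(n)=(\sqrt{8n}+1)^{2n^2}$. A finite subgroup of $GL_n(\mathbb Z)$ has order at most $3^{n^2}$.

**(D) Primitive linear groups** [10, Proposition 4.2]. Let $n$ be sufficiently large and let $H\le U(n)$ be finite and primitive. Either the scalars in $H$ have index less than $e^{n/\log n}$, or $H$ has a normal subgroup $A_m$ with $m\ge cn/\log^4n$, where $c>0$ is absolute.

**(E) Primitive permutation groups** [18]. A primitive subgroup of $S_k$ which does not contain $A_k$ has order less than $50k^{\sqrt k}$.

We also use two standard facts about $A_m$ for large $m$. Its automorphism group is $S_m$, and its only nontrivial irreducible representation of degree below $m(m-3)/2$ is the standard one, of degree $m-1$.

## III. Shaped Subcodes of GU Codes

A *shaped subcode* is a finite set $\mathcal C_s\subset\mathcal C$ with average energy at most $NS$. Its rate is $N^{-1}\log|\mathcal C_s|$. The position of $\mathcal C$ relative to the origin is arbitrary.

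The mismatched decoder returns the nearest word of $\mathcal C$, and an error means that this is not the transmitted word. The error probability is thus $P_e(\mathcal C)$ for every selection rule. Let $C_{\rm GU}(S)$ be the supremum of the rates achievable with periodic GU codes as $N\to\infty$ and $P_e\to0$.

### A. Summary of the Main Results

**Theorem 3.** There is an absolute constant $S_0$ such that the following hold for every $S\ge S_0$.

1. $C_{\rm GU}(S)=\frac12\log S$.
2. Suppose that periodic GU codes $\Gamma x$ have $P_e\to0$ and shaped subcodes whose rates tend to $\frac12\log S$. Then their translation lattices contain $S^{N/2}e^{-o(N)}$ points of energy at most $N(S+o(1))$. Thus the lattice coset $x+L$, centred at $x$, is already asymptotically optimal.

Both parts follow from one inequality. For $0\le\beta\le1$, put
$$F(\Gamma,x)=(1+\beta)W(\Gamma x)-\beta W(L)\ \ge\ W(\Gamma x).$$
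This functional is additive over direct products acting on orthogonal subspaces. By (2),
$$F(\Gamma,x)\le F(H,x)+2\log[\Gamma:H].\tag{4}$$

**Theorem 4.** Let $S\ge S_0$ and $\beta=1/(50\log S)$. For every $\epsilon>0$ there is a $\delta>0$ such that, for every space group in every dimension $N$,
$$P_e(\Gamma x)\le\delta\quad\Longrightarrow\quad F(\Gamma,x)\le N(\phi+\epsilon).$$

*Proof of Theorem 3 from Theorem 4.* Jensen's inequality gives $\log|\mathcal C_s|\le W(\mathcal C)+N/2$. Since $\phi+\frac12=\frac12\log S$, the converse follows. Achievability is the lattice result of [4].

In part 2 we have $W(\Gamma x)\ge N\phi-o(N)$. Theorem 4 then gives $W(L)\ge N\phi-o(N)$.

Fix a small $\eta>0$ and apply Lemma 8 below, with $b=0$, at the parameters $S(1\pm\eta)$. By Chernoff's bound, the lattice points with energy outside $[NS(1-\eta),NS(1+\eta)]$ contribute at most
$$\sum_{\pm}\exp N\big(\phi+\tfrac12[\log(1\pm\eta)\mp\eta]+o(1)\big)$$
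to $e^{W(L)}$. This is negligible. The remaining shell therefore contains at least $\exp N(\phi+\frac{1-\eta}2-o(1))$ points. Let $\eta\to0$ slowly. ∎

### B. Decomposition of the Large Code

Two kinds of space groups serve as building blocks. Throughout, $k_0$ is a sufficiently large absolute constant.

**Definition 5.** A space group is a *block group of size $D$* if its space is the orthogonal sum of a subspace fixed by $P$ and of $P$-invariant subspaces $V_1,\dots,V_m$, where each $V_i$ has dimension at most $D$ and the group $P_i$ induced on it has order at most $D$.

**Definition 6.** Let $k\ge k_0$ and $\ell\le\log^2k$, and let $B$ be a space group in $\mathbb R^\ell$. The group $\widehat M=B^k\rtimes S_k$ acts on $(\mathbb R^\ell)^k$. Its subgroup
$$M=\{(b_1,\dots,b_k)\pi:\ \pi\in A_k,\ b_1\cdots b_k\in[B,B]\}$$
is a *permutation factor*.

Let $\Lambda$ be the lattice of $B$, and let $V_B$ be the space fixed by the point group of $B$. The translations of $M$ include $(\lambda,-\lambda,0,\dots,0)$ and $((h-1)\lambda,0,\dots,0)$ in all positions, for $\lambda\in\Lambda$ and $h$ in that point group. They span
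$$U=\Big\{v:\ \sum_iv_i\perp V_B\Big\}.$$
The group $M$ acts trivially on the coordinate in $U^\perp$. We regard it as a space group in $U$, and note that $\dim U\ge(k-1)\ell$.

**Theorem 7.** For every $\epsilon>0$ there is a $D(\epsilon)$ with the following property. Let $\Gamma$ be a space group whose point group has a moved space of dimension $b$. Then $\Gamma$ has a subgroup of index at most $e^{\epsilon b}$ of the form
$$\Gamma_0\times M_1\times\dots\times M_t.$$
The factors act on complementary orthogonal subspaces, $\Gamma_0$ is a block group of size $D(\epsilon)$, and each $M_j$ is a permutation factor with $k\ge1/\epsilon$.

The proof is in the Appendix. The orbit of this subgroup is a product code. Each factor has error probability at most $P_e(\Gamma x)$ and minimum distance at least $d(\Gam x)$.

## IV. Lattices and Block Groups

### A. Two Bounds on the Gaussian Mass

**Lemma 8.** Let $S\ge4$, let $L\subset\mathbb R^N$ be a lattice with $P_e(L)\le\frac12$, and let $\Pi$ be an orthogonal projection of rank $b$. Then
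$$W(L)\le(N-b)\phi+\frac b2\log\frac4e+\frac18\,\mathbb E|\Pi\tau|^2+3N\sqrt{P_e(L)}.$$

*Proof.* We use Gross's method of varying an exponent along the heat flow [14]. Let $p_t$ be the density of $\sqrt t\,Z$ on $\mathbb R^N/L$. For $1<q\le2$, set
$$\psi(q)=\frac1{q-1}\log\int(p_q)^q,$$
and let $\mu$ be the probability density proportional to $(p_q)^q$. The heat equation and integration by parts give
$$\psi'(q)=\frac{D(\mu\|p_q)}{(q-1)^2}-\frac q2\,\mathbb E_\mu|\nabla\log p_q|^2.$$
Apply (A) with $t=q$ to the periodic function $\mu/p_q$. It yields $\psi'\le0$, and hence
$$\log p_4(0)=\psi(2)\le\psi(1+)=\mathbb E\log p_1(Z).\tag{5}$$

Write $f=p_1/\varphi$, and let $\mathcal V$ be the Voronoi cell. Since $\int_{\mathcal V}p_1=1$,
$$\mathbb E[1_{\mathcal V}\log f]\le\mathbb E[1_{\mathcal V}(f-1)]=P_e.$$
The symmetry of $\mathcal V$ gives $\Pr(Z\in\mathcal V+v)\ge P_c\,e^{-|v|^2/2}$, as in [19, Lemma 3.3]. Summing over $v\in L$ gives $f(0)\le1/P_c\le2$. Also $p_1(z)\le p_1(0)$, so $\log f(z)\le\log2+|z|^2/2$.

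Applying Cauchy–Schwarz outside $\mathcal V$, we obtain $\mathbb E\log f\le3N\sqrt{P_e}$. Thus (5) becomes
$$\log\sum_{v\in L}e^{-|v|^2/8}\le\frac N2\log\frac4e+3N\sqrt{P_e}.\tag{6}$$

Now raise the variance parameter from $4$ to $S$ in two steps. By Poisson summation, raising it on $\ker\Pi$ increases the left side of (6) by at most $\frac{N-b}2\log(S/4)$. By Jensen's inequality under the law of $\tau$, raising it also on the range of $\Pi$ adds at most $\mathbb E|\Pi\tau|^2/8$. ∎

The next estimate is a Gaussian-weighted form of the classical Blichfeldt–Rankin packing bound [20].

**Lemma 9.** If $\mathcal A\subset\mathbb R^\ell$ has $d(\mathcal A)^2\ge2\kappa\ell$, then
$$W(\mathcal A)\le\frac\ell2\Big(\log\frac S{e\kappa}+\frac\kappa S\Big)+3\log(2\ell).$$
For $\kappa=S$, this gives $W(\mathcal A)\le3\ell$.

*Proof.* The points of $\mathcal A$ in an open ball of radius $\sqrt{\kappa\ell}$ make pairwise obtuse angles at its centre. There are therefore at most $\ell+1$ of them.

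Choose the centre at random from the Gaussian law with mean $y$ and covariance $SI$. By the symmetry of the ball, it contains a given point $u$ with probability at least
$$\mathrm{vol}(\text{ball})\,(2\pi S)^{-\ell/2}\,e^{-(|u-y|^2+\kappa\ell)/2S}.$$
Sum over $u\in\mathcal A$ and use Stirling's formula. ∎

### B. Translations in Rotated Directions

We next show that, after removing a small part of a block group, the term $\mathbb E|\Pi\tau|^2$ is negligible on its moved space. The following lemma combines Russo's formula with the junta theorem, a combination also used in [21].

**Lemma 10.** Let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$, closed under taking subsets, with $\mu_\eta(\mathcal F)\ge\alpha$ and $\eta\le\frac12$. There is a set $E$, of size bounded in terms of $\eta$ and $\alpha$, whose complement is a union of $c=\lceil2/\eta\rceil$ members of $\mathcal F$.

*Proof.* By Russo's formula, the total influence is at most $2/\eta$ at some $p\in[\eta/2,\eta]$. Apply (B) with $\xi=\alpha/4c$, obtaining a family $\mathcal G$ determined by a bounded set $E$.

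We have $\mu_p(\mathcal G)\ge\alpha/2$. Hence, given some value of $T\cap E$, the conditional probability that $T\notin\mathcal F$ is at most $1/2c$. By monotonicity,
$$\Pr(T\setminus E\notin\mathcal F)\le1/2c.$$
This holds under $\mu_p$, and so also under $\mu_{1/c}$. Colour the complement of $E$ at random with $c$ colours and apply the union bound. ∎

**Lemma 11.** Fix $D$, $\epsilon>0$, and an upper bound on $S\ge4$. If a block group of size $D$ has sufficiently small $P_e(\Gamma x)$, then $P$ has a subgroup $P'$ of index at most $e^{\epsilon N}$ for which
$$W(L)\le(N-b)\phi+\frac b2\log\frac4e+\epsilon N.\tag{7}$$
Here $b$ is the dimension of the moved space of $P'$.

*Proof.* Fix a small $\eta>0$, and let $\tau_i$ be the component of $\tau$ in $V_i$. Call $h\in P_i$ *active* if $\mathbb E|(h-1)\tau_i|^2>\eta$. For a set $T$ of indices, let $P^T$ be the subgroup acting trivially on every $V_j$ with $j\in T$.

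For an active $h\in P_i$, let $\mathcal F$ consist of the sets $T$ such that some element of $P^T$ induces $h$ on $V_i$. We claim that
$$\mu_\eta(\mathcal F)<\eta/D\tag{8}$$
once $d(L)$ is large enough.

Suppose not, and apply Lemma 10. We obtain a bounded set $E$ and elements $g_1,\dots,g_c\in P$ which all induce $h$ on $V_i$. On each $V_j$ with $j\notin E$, at least one of them is trivial. The operator
$$R=(g_1-1)\cdots(g_c-1)$$
therefore has rank at most $D|E|$ and norm at most $2^c$. It maps $L$ into $L$, so $R\tau$ is either zero or of length at least $d(L)$. By (3),
$$\mathbb E|R\tau|^2\le\frac{\mathbb E|R\tau|^4}{d(L)^2}\le\frac{C(D,\eta)\,S^2}{d(L)^2}.$$

On the other hand, $h$ has order at most $D$, so the nonzero singular values of $h-1$ are at least $1/D$. Thus
$$\mathbb E|R\tau|^2\ge\mathbb E|(h-1)^c\tau_i|^2\ge D^{-2c}\eta.$$
The two bounds conflict for large $d(L)$, which proves (8).

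For $T\sim\mu_\eta$, the expected number of blocks on which $P^T$ induces an active element is at most $\eta m$. Adding those blocks to a suitable $T$ gives a set $T'$ of size at most $2\eta m$ such that $P'=P^{T'}$ induces no active element. The index of $P'$ is at most $D^{2\eta N}$.

For a finite orthogonal group, the average of $|(h-1)v|^2$ is twice the squared norm of the component of $v$ in the moved space. The projection $\Pi$ onto the moved space of $P'$ therefore satisfies $\mathbb E|\Pi\tau|^2\le\eta N/2$. Take $\eta$ small and apply Lemma 8, noting that $P_e(L)\le P_e(\Gamma x)$. ∎

## V. Codes with Large Minimum Distance

### A. Short Moves in a Permutation Factor

Let $M$ be a permutation factor and let $x=(x_1,\dots,x_k)\in U$. Since $M$ contains the translations $(\lambda,-\lambda,0,\dots,0)$,
$$d(\Lambda)\ge d(Mx)/\sqrt2.$$

Let $\Lambda_0=\{(\lambda,\dots,\lambda):\lambda\in\Lambda\cap V_B\}$. This lattice is orthogonal to $U$, and its minimum distance is at least $\sqrt k\,d(\Lambda)$. Hence $M^+=M\times\Lambda_0$ satisfies $d(M^+x)=d(Mx)$. We claim that
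$$\log[\widehat M:M^+]\le\log^7k.\tag{9}$$

Indeed, $\widehat M/M\cong(B/[B,B])\times\mathbb Z_2$, and $(\lambda,\dots,\lambda)$ maps to $k\lambda$. Let $n\le3^{\ell^2}$ be the order of the point group of $B$. Modulo $[B,B]$, every $\lambda\in\Lambda$ satisfies $n\lambda\equiv\sum_hh\lambda\in\Lambda\cap V_B$. The index is thus at most $2n(kn)^\ell$, which gives (9).

Fix $\kappa>0$. A *short move* is an element of $\widehat M$ of one of the following two types.

- It applies $b\in B$ to block $i$, where $0<|bx_i-x_i|^2<2\kappa\ell$.
- It maps $(u_i,u_j)$ to $(bu_j,b^{-1}u_i)$, where $i\ne j$ and $0<|bx_j-x_i|^2<2\kappa\ell$.

A short move displaces $x$ by a nonzero squared distance less than $4\kappa\ell$.

Choose a maximal family of short moves on disjoint blocks, and let $\nu$ be its size. Let $\mathcal A$ be the union of the orbits $Bx_i$ over the untouched blocks. By maximality, $d(\mathcal A)^2\ge2\kappa\ell$. By (2), every block satisfies
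$$W(Bx_i)\le w:=\ell^2\log3+W(\Lambda).$$
Listing the possible positions of the at most $2\nu$ touched blocks gives, whenever $2\nu<k$,
$$W(Mx)\le W(\widehat Mx)\le2\nu(\log k+w)+k\,W(\mathcal A).\tag{10}$$

**Lemma 12.** If $d(Mx)^2\ge8S\log^9k$, then $W(Mx)\le4k\ell$.

*Proof.* Take $\kappa=S$, and suppose that $\nu\ge m:=\lfloor2\log^7k\rfloor$. Moves on disjoint blocks commute. By (9), two distinct subsets of the first $m$ moves have products in the same coset of $M^+$.

The quotient of these products lies in $M^+$. It displaces $x$ by a nonzero squared distance less than $4Sm\ell\le8S\log^9k$, which is impossible. Hence $\nu<2\log^7k$.

Lemma 9 bounds both $W(\mathcal A)$ and $W(\Lambda)$ by $3\ell$. The claim now follows from (10), since $k\ge k_0$. ∎

### B. The Converse in Two Restricted Cases

**Lemma 13.** There is an absolute constant $S_1\ge e^{20}$ with the following property. Let $S\ge S_1$, $0\le\beta\le1$ and $\epsilon>0$, and assume either that

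1. $\Gamma$ is a block group of size $D$, or that
2. $d(\Gamma x)^2\ge\sqrt N$.

Then $F(\Gamma,x)\le N(\phi+\epsilon)$ whenever $P_e(\Gamma x)\le\delta$. The number $\delta>0$ depends only on $\epsilon$, on an upper bound for $S$, and, in case 1, on $D$.

*Proof.* *Case 1.* Apply Lemma 11, and let $\Gamma'$ be the preimage of $P'$. Apply Theorem 7 to $\Gamma'$ with parameter $1$. By (2), this costs at most $b$ in $W$.

The resulting block group has size $D(1)$ and acts nontrivially on at most $b$ of its blocks. Its point group thus has order at most $D(1)^b$, and its lattice is contained in $L$.

For each resulting permutation factor, the simple group $A_k$ embeds in $P$, and hence in some $P_i$. So $k$ is bounded in terms of $D$, and Lemma 12 applies when $\delta$ is small. These factors lie in the moved space of $P'$, so together they contribute at most $5b$.

With the absolute constant $C=6+\log D(1)$, we obtain
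$$W(\Gamma x)\le W(L)+Cb+\epsilon N.$$
Combining this with (7) gives
$$F(\Gamma,x)\le N\phi-b\Big(\phi-\tfrac12\log\tfrac4e-2C\Big)+3\epsilon N.$$
Choose $S_1$ so that the bracket is nonnegative, and rescale $\epsilon$. Note that $S_1$ does not depend on $D$.

*Case 2.* Apply Theorem 7 with a small parameter, and use (4). Case 1 handles $\Gamma_0$.

Every permutation factor has $k\le N+1$. The hypothesis of Lemma 12 therefore holds for large $N$ because $d^2\ge\sqrt N$, and for bounded $N$ because $\delta$ is small. Each such factor has $F\le8k\ell\le\phi\dim U$. Summing over the factors completes the proof. ∎

## VI. The General Converse

It remains to treat permutation factors without a distance assumption. Their permutations carry a rate of at most
$$r=\frac{\log k}\ell$$
per dimension. For large $r$ we use the packing bound. For small $r$ we show that the individual blocks must tolerate additional noise.

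**Lemma 14.** Let $S\ge S_0:=4S_1$ and $\beta=1/(50\log S)$. Uniformly over permutation factors with $P_e(Mx)\le0.1$,
$$F(M,x)\le k\ell\,(\phi+o(1))\qquad(k\to\infty).$$

*Proof.* The assumption gives $d(Mx)\ge2$ and $d(\Lambda)^2\ge2$. By Lemma 9, $w=O(\log^5k)$.

The lattice $\Lambda_0$ has dimension at most $\ell$ and squared minimum distance at least $2k$. Hence $P_c(\Lambda_0)\ge\frac12$. By (1) and (9),
$$-\log P_c(\widehat Mx)\le2\log^7k.\tag{11}$$
Error events of $\widehat Mx$ which involve disjoint blocks are independent. By (11), their probabilities sum to at most $2\log^7k$.

*Case $r\ge0.56$.* Suppose first that $\ell\ge10^4$, and take $\kappa=1.1$. A short move has squared length less than $4.4\ell\le7.86\log k$. For large $k$, it causes an error with probability at least
$$Q\big(\tfrac12\sqrt{7.86\log k}\big)\ge k^{-0.99}.$$
If $\ell<10^4$, take $\kappa=S$. Short moves then have bounded length, and the same lower bound holds.

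In both situations $\nu\le2k^{0.99}\log^7k$, and Lemma 9 gives $W(\mathcal A)\le\ell(\phi-0.04)$. Since $\beta\phi\le0.01$, inequality (10) yields
$$F(M,x)\le(1+\beta)W(Mx)\le k\ell\phi+o(k).$$

*Case $r<0.56$.* Now $\ell\to\infty$. By (11), all but $2k^{0.95}\log^7k$ indices satisfy
$$P_e(Bx_i)\le k^{-0.95}.\tag{12}$$

Fix such an index and raise the noise variance to $\sigma^2=e^{2.02r}<4$. Consider the log-likelihood ratio of the new noise to the old, under the new noise. Its mean is
$$\tfrac\ell2\big(e^{2.02r}-1-2.02r\big)\le0.87\,r\ell=0.87\log k,$$
where the inequality follows by convexity from its value at $r=0.56$. Its variance is $\frac\ell2(\sigma^2-1)^2\le8\log^2k/\ell$.

By Chebyshev's inequality, the ratio exceeds $0.9\log k$ with probability $O(1/\ell)$. A change of measure gives
$$P_e(\sigma^{-1}Bx_i)\le O(1/\ell)+k^{0.9}\,k^{-0.95}\to0.$$
Moreover, (12) implies $d(Bx_i)^2\ge7\log k$ for large $k$, and so $d(\sigma^{-1}Bx_i)^2\ge\log k\ge\sqrt\ell$.

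Case 2 of Lemma 13 therefore applies to the scaled code at the parameter $S/\sigma^2\in[S_1,S]$. In the original scale it reads
$$F(B,x_i)\le\ell\,(\phi-1.01r+o(1)).\tag{13}$$
For the exceptional indices we use $F(B,x_i)\le2w$.

The code $\widehat Mx$ is a union of $k!$ product codes, so
$$W(Mx)\le k\log k+\sum_iW(Bx_i).$$
Let $L_M$ be the lattice of $M$. By (9), $L_M\times\Lambda_0$ has index at most $e^{\log^7k}$ in $\Lambda^k$. Since $W(\Lambda_0)\le W(\Lambda)\le w$, we obtain $W(L_M)\ge kW(\Lambda)-o(k)$. Hence
$$F(M,x)\le(1+\beta)\,k\ell r+\sum_iF(B,x_i)+o(k).$$
The lemma follows from (13), because $\beta\le0.01$. ∎

*Proof of Theorem 4.* Apply Theorem 7 with a small parameter $\eta$. By (4), this costs at most $2\eta N$.

Every permutation factor has $k\ge1/\eta$ and $\dim U\ge(k-1)\ell$. For small $\eta$, Lemma 14 bounds its contribution by $(\phi+\epsilon/2)\dim U$.

With $\eta\le\epsilon/4$ now fixed, choose $\delta\le0.1$ so that case 1 of Lemma 13 bounds the contribution of $\Gamma_0$ by $\phi+\epsilon/2$ per dimension. Add the contributions. ∎

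## VII. Special Cases

### A. Lattices

For lattices, Lemma 8 with $b=0$ suffices. The capacity of unscaled lattice decoding is therefore $\frac12\log S$ for every $S\ge4$, as Loeliger conjectured.

### B. Symmetries of Square QAM

Suppose that the point group acts on each coordinate plane by symmetries of a square, as in the usual GU constructions on QAM. It is then a block group of size $8$. A subgroup whose moved space has dimension $b$ has order at most $8^{b/2}$.

Lemma 11 and (2) give
$$W(\Gamma x)\le(N-b)\phi+\frac b2\log\frac{32}e+2\epsilon N.$$
This class contains all lattices of even dimension. Its capacity is therefore exactly $\frac12\log S$ for $S\ge32$, which is about 15 dB. Theorem 7 is not needed here.

### C. Low SNR

At $S=1$, inequality (6) and Jensen's inequality bound the rate of every reliable sequence of shaped lattice codes by
$$\tfrac12\log\tfrac4e+\tfrac18<0.319.$$
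Example 1 achieves the BPSK capacity, which is about $0.337$ nats at this SNR. Noncommutative symmetry therefore helps at low SNR, and the optimality of lattices in Theorem 3 requires a threshold.

## VIII. Conclusions

Above an absolute SNR threshold, the best shaped subcodes of periodic GU codes lose exactly $\frac12\log(1+1/S)$ under mismatched decoding. No choice of space group or selection rule reduces this loss, and any sequence which attains the optimum already attains it with its translations. The smallest valid threshold, the capacity below it, and the extension to nonperiodic GU codes are not settled here.

## Appendix: Proof of Theorem 7

We complexify the space when convenient. A bound $e^{3\epsilon b}$ on the index suffices.

### A. Reduction to Bounded Cells

We first show that a finite primitive $H\le U(n)$ has a subgroup of index $e^{o(n)}$ which permutes $n$ orthogonal lines.

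In the first alternative of (D), take the scalars. In the second, Clifford's theorem shows that $\mathbb C^n$ is the standard representation of $A_m$ tensored with $\mathbb C^s$, where $s=O(\log^4n)$. The product of $A_m$ with its centralizer has index at most $2$, and the centralizer acts on $\mathbb C^s$.

Take the product of $A_{m-1}$ with an Abelian subgroup of the centralizer given by (C). Its index is at most $2mJ(s)=e^{o(n)}$. It permutes orthogonal lines, because the standard representation restricts to the permutation representation of $A_{m-1}$.

Now choose an orthogonal decomposition of the moved space which is permuted by $P$ and has as many parts as possible. The stabilizer of each part acts primitively on it; see [10, Lemma 2.2]. Refine the parts of large dimension into lines as above.

The refined decomposition has at most $e^{\epsilon b}$ images under $P$. Pass to its stabilizer, and split the original fixed space into lines. The point group now permutes orthogonal *cells* whose dimensions are bounded in terms of $\epsilon$.

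### B. An Induction

For an orbit $O$ of cells, let $V_O$ be their span and $d_O$ its dimension. Set
$$\Phi(P)=\epsilon\sum_O\big(d_O-d_O^{3/4}\big)\le\epsilon b.$$
We show, by induction on $|P|$, that some subgroup of index at most $e^{\Phi(P)}$ has the form $\Gamma_0\times\prod M_j$, where all irreducible constituents of the point group of $\Gamma_0$ have degree bounded in terms of $\epsilon$.

If a proper subgroup $P'$ satisfies $\log[P:P']\le\Phi(P)-\Phi(P')$, we apply the induction hypothesis to its preimage. Assume that there is no such subgroup.

In each orbit with more than one cell, group the cells into $k_O\ge2$ blocks of dimension $\ell_O$ on which the action $\theta_O$ is primitive. Passing to $\ker\theta_O$ lowers $\Phi$ by at least $\epsilon\big(k_O\ell_O^{3/4}-(k_O\ell_O)^{3/4}\big)$. Therefore
$$k_O\log k_O\ge\log|\theta_O(P)|>\tfrac\epsilon7\,k_O\,\ell_O^{3/4}.\tag{14}$$
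By (14) and (E), every orbit is of one of two kinds. Either $d_O$ is at most a constant $D_1(\epsilon)$, or $\theta_O(P)\ge A_{k_O}$ with $k_O$ large and $\ell_O\le\log^2k_O$.

If all the $k_O$ are below a suitable constant depending on $\epsilon$, take $\Gamma_0=\Gamma$. Otherwise let $k$ be the largest $k_O$, and let $\theta:\Gamma\to S_k$ be the corresponding action. We may assume that $k$ is as large as needed in terms of $\epsilon$.

Let $\Gamma^O$ be the kernel of the affine action on $V_O$, and let $\mathcal J$ be the set of orbits with $\theta(\Gamma^O)=1$. For $O\in\mathcal J$, the map $\theta$ factors through the linear action on $V_O$, because $\theta(\Gamma)$ has no nontrivial Abelian normal subgroup. By (C), $O$ is then of the second kind.

The non-Abelian composition factors of $\ker\theta_O$ acting on $V_O$ have order at most $J(\ell_O)<k!/2$. Hence $\theta(\ker\theta_O)=1$. Since $k_O\le k$, it follows that $k_O=k$, and that $\theta_O=\theta$ after relabelling.

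Merge the corresponding blocks of the orbits in $\mathcal J$ into spaces $E_1,\dots,E_k$ of dimension $\ell=\sum_{O\in\mathcal J}\ell_O$. Passing to $\ker\theta$ splits all of these orbits at once. Thus (14) holds for $(k,\ell)$, and $\ell\le\log^2k$.

Let $K=\bigcap_{O\notin\mathcal J}\Gamma^O$. If the images of two normal subgroups contain $A_k$, so does the image of their commutator, and hence that of their intersection. Consequently $\theta(K)\ge A_k$.

### C. Pure Permutations

For $T\subset\{1,\dots,k\}$, let $K_T$ consist of the elements of $K$ which act as the identity on every $E_j$ with $j\notin T$. We claim that $\theta(K_T)$ contains the alternating group on $T$ whenever $|T|\ge k/3$.

Remove one index $j$ at a time. If the claim failed at some step, the alternating or symmetric group on $T$ would be a quotient of a group of isometries of $E_j$ with finite linear part. By (C), its order would be at most $J(\ell)$, which is false.

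Choose two such sets with $T\cap T'=\{i\}$, and elements $g\in K_T$ and $g'\in K_{T'}$ which both move the index $i$. Let $\rho$ be the involution exchanging $E_i$ with its image by means of $g$ and $g^{-1}$. Then $gg'g^{-1}=\rho g'\rho$, so
$$gg'g^{-1}g'^{-1}=\rho\,(g'\rho g'^{-1}).$$
This is a product of two block exchanges with one block in common. It has order three, permutes three blocks cyclically, and is trivial elsewhere.

Label these blocks $1,2,3$. Conjugation by $K_{\{3,\dots,k\}}$ gives such a cycle on $1,2,j$ for every $j\ge3$, always with the same map $E_1\to E_2$. Use the cycles to identify all the blocks. They then generate a copy of $A_k$ which simply permutes the block coordinates.

Take a real fixed point of this finite group as the origin. Passing to a subgroup of index at most $2$, we may also assume that $\theta(\Gamma)=A_k$.

### D. Splitting Off a Permutation Factor

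Put $\Lambda=\{a:(a,-a,0,\dots,0)\in L\}$. For any vector $v$ with block coordinates $v_j$,
$$\big(1-(15)(67)\big)\big(1-(12)(34)\big)v=(a,0,0,0,-a,0,\dots,0),\qquad a=v_1-v_2.\tag{15}$$
So $v_i-v_j\in\Lambda$ for all $v\in L$. Hence $\Lambda$ spans $E_1$ over $\mathbb C$. It is discrete and its inner products are real, so it is a full lattice in a real form $\mathbb R^\ell$ of $E_1$. By (15), the coordinate differences of every real vector lie in this $\mathbb R^\ell$.

Let $g\in\ker\theta$ have entries $g_1,\dots,g_k$. Applying its linear part to $(a,-a,0,\dots,0)$ and using (15) shows that the linear parts of the $g_i$ preserve $\Lambda$. They therefore lie in one finite group of order at most $3^{\ell^2}$.

Let $B$ be the group of first entries of the elements $(b,*,*,1,\dots,1)\in K$. Taking a commutator with $(14)(56)$ shows that $(b,b^{-1},1,\dots,1)\in K$, in any two positions. Thus $B$ preserves $\mathbb R^\ell$, and its translations are exactly $\Lambda$. So $B$ is a space group. These elements and $A_k$ generate the permutation factor $M$ of Definition 6.

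For $g\in\ker\theta$, the entry $g_1$ normalizes $B$. Commutators with 3-cycles show that $g_ig_j^{-1}\in B$ for all $i,j$. It follows that $M$ is normal in $\Gamma$.

The space $U$ of $M$ is spanned by vectors of $L$. So is its orthogonal complement, which is the fixed space of the point group of $M$. The kernel $\Gamma_1$ of the action on $U$ is therefore a space group in $U^\perp$, and
$$[\Gamma:M\times\Gamma_1]=[\Gamma|_U:M].$$

We now bound this index. Modulo $M$, every linear part has the form $(h,\dots,h,h')$. The index of the point groups is thus at most $3^{2\ell^2}$.

Let $L_U$ be the lattice of $\Gamma|_U$. By normality and (15), its vectors have coordinate differences in $\Lambda$. Every class of $L_U/L_M$ has a representative $(a,\dots,a,a')$, so this group is generated by at most $2\ell$ elements.

For $v\in L_U$, put $s=\sum_iv_i$, so that $s\perp V_B$. Then $kv\equiv(s,\dots,s)$ modulo $L_M$. Apply $(h,h^{-1},1,\dots,1)-1$ to $(s,\dots,s)$, and sum over the $n$ elements $h$ of the point group of $B$. This gives $n(s,s,0,\dots,0)\in L_M$. Permuting the coordinates and summing yields $2knv\in L_M$.

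Including the earlier factor $2$, the total index is at most
$$2\cdot3^{2\ell^2}\big(2k\,3^{\ell^2}\big)^{2\ell}\le\exp\big(\epsilon(k-k^{3/4})\big).$$

The point group of $\Gamma_1$ fixes every vector $(a,-a,0,\dots,0)$, in all positions, and hence fixes $E_1\oplus\dots\oplus E_k$. Split the part of this space orthogonal to $U$ into lines, and keep the other cells. The point group of $\Gamma_1$ is smaller than $P$, and its value of $\Phi$ is smaller by at least $\epsilon(k-k^{3/4})$. Applying the induction hypothesis to $\Gamma_1$ completes the induction.

### E. Obtaining a Block Group

The irreducible constituents of the point group of $\Gamma_0$ now have degree at most some $D_2(\epsilon)$. Decompose its space into rational isotypic components, which are mutually orthogonal.

On a component of dimension $n$, all complex constituents are Galois conjugate. The induced group therefore acts faithfully on one of them. Its eigenvalues are roots of unity of degree at most $n$, and so have order at most $2n^2$. By (C), the induced group has order at most
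$$J(D_2)\,(2n^2)^{D_2}.$$

This is at most $e^{\epsilon n}$ once $n$ exceeds a constant depending on $\epsilon$. Pass to the subgroup whose linear parts are trivial on all such large components. Only components in the moved space contribute to the index, which is therefore at most $e^{\epsilon b}$. The remaining components have bounded dimension and bounded induced groups, so the result is a block group. ∎
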